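# Understanding Non-Convergence of Non-Contrastive Self-Supervised Learning: Linear BYOL and SimSiam Are Dynamically Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

BYOL and SimSiam train an encoder against a moving-average or stop-gradient copy of itself. Whether they converge has remained open even for linear networks with general data. We answer this question in the negative. Fix any positive learning-rate ratio, weight decays and moving-average rate, and any smooth vector field on a torus. We construct an open set of data and augmentation covariances for which the learned features follow an arbitrarily accurate copy of this vector field on an attractor. In particular, a feature can be learned and forgotten forever, and training can be chaotic. Two neurons and four inputs already produce an attracting cycle. Perpetual forgetting also occurs with a tanh encoder, a finite dataset and arbitrarily small step sizes. The proof adapts the two-step analysis of Yang et al. (2023), which solves a simplified model and passes to the true model by the Inverse Function Theorem. We make the simplified model degenerate in one direction per neuron and show that, along these directions, the neurons play a zero-sum game.

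## 1 Introduction

Non-contrastive self-supervised learning (SSL) obtains representations without negative pairs. In SimSiam (Chen and He 2021), an encoder followed by a predictor is trained to match the encoding of a second view, and no gradient flows through the second branch. BYOL (Grill et al. 2020) replaces that branch by an exponential moving average (EMA) of the encoder.

These updates need not decrease any loss. Tian, Chen, and Ganguli (2021) derived the training equations for linear networks and analyzed them for isotropic data. Ponce et al. (2026) proved that the updates are in general not a gradient field and asked whether the two procedures converge. They saw convergence in simulations with scalar inputs, but not in their video experiments.

A field that is not a gradient can still have a Lyapunov function. Arbel, Terver, and Ponce (2026) found one for a function-space model with an optimal predictor, and used it to prove convergence. They also point out that convergence is unclear for the ordinary linear model once isotropy is dropped.

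We settle this question with an idea from a different SSL problem. To describe a local minimum of a sigmoid SSL objective, Yang et al. (2023) solve a noiseless model, check that its solution is nondegenerate, and transfer it to the noisy model with the Inverse Function Theorem. We apply this process to a simplified model that has a whole torus of solutions. The nondegenerate coordinates absorb most of a perturbation. The rest moves the weights along the torus, and we can choose this motion freely. Our results are as follows.

1. Linear BYOL and SimSiam approximate any smooth flow on a torus, for open sets of covariances and initializations. This holds for all positive hyperparameters and all sufficiently large widths. Periodic forgetting and chaos follow.
2. Attracting cycles occur with four inputs at every width $N\ge2$. For SimSiam with a common weight decay, they are impossible at width one.
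3. Perpetual forgetting persists with a nonlinear encoder, finitely many datapoints and discrete updates.

## 2 Related Work

**Theoretical analyses for stop-gradient and EMA training.** The detailed analysis of Tian, Chen, and Ganguli (2021) assumes isotropic covariances, a symmetric predictor and a target proportional to the encoder. Tang et al. (2023) obtain a Lyapunov function for an optimal predictor and symmetric tabular transitions. Littwin et al. (2024) work with diagonal covariances. Ponce et al. (2026) study the equilibria of the general linear model and their local stability, and note that this does not imply convergence. De Melo Costa et al. (2026) linearize at the collapsed state.

The strongest convergence theorem we know is that of Arbel, Terver, and Ponce (2026). There the predictor is always optimal, and gradients and penalties use the $L^2$ norm of the encoder. We use the usual Euclidean norm of the weights. Our results show that in this setting there is in general no continuous function that strictly decreases along all nonconstant solutions. To our knowledge, no non-convergent attractor was previously known for this model.

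**Theoretical analyses for learning results of SSL.** Liu et al. (2021) and Yang et al. (2023) show that SSL captures both label-related and hidden features, in linear and nonlinear models respectively. Both study a fixed objective. From Yang et al. (2023) we take the two-step analysis and the practice of measuring a feature by its projection on the span of the neurons.

**Realization of arbitrary dynamics.** Universality is known for competitive systems (Smale 1976), recurrent networks (Funahashi and Nakamura 1993) and replicator dynamics (Andrade, Frongillo, and Piliouras 2021). The use of fast auxiliary units to shape a slow vector field comes from this literature; see Vakulenko (2000). Cycling in zero-sum games is also well known (Mertikopoulos, Papadimitriou, and Piliouras 2018), and Grill et al. (2020) informally compared BYOL with GANs. Our contribution is an explicit reduction of BYOL and SimSiam to a class of zero-sum games, and a proof that this class is universal.

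## 3 Problem Formulation

### 3.1 Data Distribution

A datapoint $x\in\mathbb R^d$ has second moment $C=\mathbb E[xx^\top]$. Its two views are $x'=x+\xi$ and $x''=x+\xi'$, where $\xi,\xi'\sim\mathcal N(0,\Sigma)$ are independent of each other and of $x$. We write $A=C+\Sigma$. A *covariance pair* is a pair $(C,\Sigma)$ of positive definite matrices.

The views are exchangeable, so symmetrizing the loss changes nothing. We call the coordinate vectors $e_1,\dots,e_d$ the features.

### 3.2 Model

**The SSL model.** The encoder and target have weights $W,T\in\mathbb R^{N\times d}$, and the predictor is $P\in\mathbb R^{N\times N}$. For an activation $\sigma$, let
$$L=\tfrac12\,\mathbb E\,\|P\sigma(Wx')-\sigma(Tx'')\|_2^2 .$$
Training follows
$$\dot P=-\alpha\nabla_PL-\eta_pP,\qquad \dot W=-\nabla_WL-\eta W,\qquad \dot T=\beta(W-T),\tag{1}$$
with $T(0)=W(0)$. An *initialization* is a pair $(P(0),W(0))$.

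The learning-rate ratio $\alpha>0$, the weight decays $\eta_p,\eta>0$ and the EMA rate $\beta\in(0,\infty]$ are arbitrary and fixed throughout. Finite $\beta$ gives BYOL. The value $\beta=\infty$ means $T\equiv W$ and gives SimSiam.

Except in Theorem 3, $\sigma$ is the identity. With $E=TC-PWA$, Eq. (1) becomes
$$\dot P=\alpha EW^\top-\eta_pP,\qquad \dot W=P^\top E-\eta W,\qquad \dot T=\beta(W-T).\tag{2}$$
For $\eta_p=\eta$ this is the system of Tian, Chen, and Ganguli (2021).

**Definitions and notations.** Let $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. Eq. (2) is invariant under $(P,W,T)\mapsto(QPQ^\top,QW,QT)$ for $Q\in O(N)$. We therefore describe the representation by the Gram matrix $W^\top W$, which ignores these rotations. We write $\Pi$ for the orthogonal projection on its range, which is the span of the neurons.

**Definition 1 (Normally attracting manifold).** A compact boundaryless invariant submanifold $\mathcal M$ of a flow $\varphi_t$ is *$r$-normally attracting* if the ambient tangent bundle over $\mathcal M$ has a continuous invariant splitting $T\mathcal M\oplus E^s$ such that, for some $t>0$ and all $x\in\mathcal M$,
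$$\|D\varphi_t|_{E^s_x}\|<\min\{1,\ \|(D\varphi_t|_{T_x\mathcal M})^{-1}\|^{-r}\}.$$
We omit $r$ when $r=1$.

**Definition 2 (Zero-sum game field).** Let $0<p_1\le\frac14$ and $0<p_{i+1}\le p_i/4$. For $\phi\in\mathbb T^n$, put $z_i=(\cos\phi_i,\sin\phi_i)^\top$. A *zero-sum game field* is a vector field on $\mathbb T^n$ of the form
$$g_i(\phi)=\frac1{p_i}\frac{\partial}{\partial\phi_i}\Big(b_i^\top z_i+\sum_{j\ne i}z_i^\top B_{ij}z_j\Big),\qquad B_{ji}=-B_{ij}^\top,\tag{3}$$
with $b_i\in\mathbb R^2$ and $B_{ij}\in\mathbb R^{2\times2}$. The expression in parentheses is the *payoff* of player $i$.

## 4 BYOL and SimSiam Need Not Converge

### 4.1 The Long-Time Behavior of BYOL and SimSiam

**Theorem 1.** *Let $f$ be a smooth vector field on $\mathbb T^m$ and let $\delta>0$. There is $n\ge m$ such that, for $d=2n$ and every width $N\ge n$, the following holds on a nonempty open set of covariance pairs.*

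*There are a constant $\kappa>0$, a vector field $\tilde f$ with $\|\tilde f-f\|_{C^1}<\delta$, and a $C^1$ embedding $G$ of $\mathbb T^m$ into the positive semidefinite matrices of rank $n$, with two properties.*

*(a) For every $\phi^0\in\mathbb T^m$ there is a nonempty open set of initializations from which the solution of Eq. (2) is bounded and satisfies*
$$W(t)^\top W(t)-G(\phi(t))\to0,$$
*where $\phi(t)$ is a solution of $\dot\phi=\kappa\tilde f(\phi)$ with $\operatorname{dist}(\phi(0),\phi^0)<\delta$.*

*(b) The projection $\Pi$ on the range of $G(\phi)$ satisfies, for all $i\le m$,*
$$\big|\,\|\Pi e_{2i-1}\|_2^2-\cos^2(\phi_i/2)\big|<\delta,\qquad \big|\,\|\Pi e_{2i}\|_2^2-\sin^2(\phi_i/2)\big|<\delta .$$

The simulated variables thus determine which features the encoder holds. For $m=1$ and $f\equiv1$, the encoder learns $e_1$, exchanges it for $e_2$, and repeats this forever without collapsing.

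**Corollary 1.** *For suitable $d$ and every sufficiently large $N$, there are open sets of covariance pairs and initializations for which $W^\top W$ approaches an attractor with positive topological entropy and infinitely many periodic orbits.*

**Theorem 2.** *(a) Let $d=4$ and $N\ge2$. For nonempty open sets of covariance pairs and initializations, $W(t)^\top W(t)$ approaches a nonconstant periodic function.*

*(b) If $N=1$, $\beta=\infty$ and $\eta_p=\eta$, this happens for no $d$, covariance pair or initialization.*

For the nonlinear model, let $\sigma_\lambda(u)=\tanh(\lambda u)/\lambda$. Training with $\sigma_\lambda$ is equivalent, after a change of time, to training with $\tanh$ on views scaled by $\lambda$, with $\eta,\eta_p,\beta$ multiplied by $\lambda^2$.

**Theorem 3.** *For every $\delta\in(0,\frac12)$ there are $d$, $N$, a covariance pair, a nonempty open set $\mathcal B$ of initializations and constants $\lambda_0,h_0>0$ with the following property.*

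*Draw $M$ independent datapoints uniformly from $C^{1/2}\{\pm1\}^d$ and replace the expectation over $x$ in $L$ by their average. Take $\sigma=\sigma_\lambda$ with $0<\lambda\le\lambda_0$. Run the Euler updates of Eq. (1) with step sizes $0<h_k\le h_0$ such that $\sum_kh_k=\infty$. With probability $1-e^{-\Omega(M)}$, every run from $\mathcal B$ has $\|\Pi e_1\|_2^2>1-\delta$ infinitely often and $\|\Pi e_1\|_2^2<\delta$ infinitely often.*

### 4.2 Discussion

**The scope of the results.** The basins are open, so a random initialization with a positive density fails to converge with positive probability. We give no useful lower bound on this probability, and the collapsed state remains locally stable. Our covariance pairs are designed, the open sets may be small, and the motion may be slow. The construction uses matrices $C$ and $\Sigma$ that do not commute, so it makes no claim about isotropic augmentation.

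**The challenges for linear models.** The data enter Eq. (2) only through two symmetric matrices. We cannot place the desired dynamics in an activation function or in an asymmetry between the views. Both the nonlinearity and the rotation must come from the training rule.

**The Inverse Function Theorem as a bridge.** In Yang et al. (2023) the linearization of the simplified model is invertible, so a perturbation only displaces the solution. Ours is invertible on a complement of the solution manifold. We combine the Inverse Function Theorem on this complement with Fenichel's persistence theorem. The motion along the manifold can then be read from an explicit approximate equilibrium.

### 4.3 Proof Sketch of Main Theorem

In the simplified model the covariances are diagonal. Neuron $i$ has norm $p_i$ and can point in any direction $\theta_i$ in the plane of $e_{2i-1},e_{2i}$. All these configurations are equilibria. Apart from rotations of the neurons, every other direction is stable.

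We then add correlations of size $\epsilon$ to the augmentation noise. At first order they only displace the equilibria. At second order, neuron $i$ ascends a term $\chi_{ij}h_{ij}^2$ for each other neuron $j$, where $h_{ij}$ measures the noise correlation between their directions. The central calculation gives
$$\chi_{ij}=-\chi_{ji}\ne0 .$$
One neuron of each pair tries to increase the squared correlation, and the other tries to decrease it. In the angles $\phi_i=2\theta_i$, every zero-sum game field arises in this way.

Finally, we show that zero-sum game fields are universal. Players with very small $p_i$ respond almost instantly and compute sigmoid functions of the slow players. Their reactions on the slow players can be combined into any prescribed force.

## 5 An Explicit Example

We report no simulations, but the smallest example can be written down. Take $\eta=1$, $C=\operatorname{diag}(12,12,48,48)$ and
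$$\Sigma=\operatorname{diag}(20,20,464,464)-\epsilon\begin{pmatrix}0&\mathbf 1\\ \mathbf 1&0\end{pmatrix}-\frac{\epsilon^2}{59136}\begin{pmatrix}D'_1&0\\0&D'_2\end{pmatrix},$$
where $\mathbf 1$ is the $2\times2$ all-ones matrix and
$$D'_1=-\begin{pmatrix}27(1+\mu)&379\\379&-27(1+\mu)\end{pmatrix},\qquad D'_2=\begin{pmatrix}432&496\\496&-432\end{pmatrix}.$$
Here $p_1=\frac14$ and $p_2=\frac1{16}$. By Eq. (9) below, as $\epsilon\to0$ the angles obey, after rescaling time,
$$\dot\phi_1=\cos\phi_1\sin\phi_2+(1+\mu)\sin\phi_1,\qquad \dot\phi_2=-4\sin\phi_1\cos\phi_2-\sin\phi_2.\tag{4}$$
Appendix B shows that Eq. (4) has an attracting cycle for small $\mu>0$.

## 6 Conclusion

**Summary.** Stop-gradient and EMA training do not converge in general, even with linear networks and additive Gaussian augmentation. Near a degenerate diagonal model the neurons play a zero-sum game, and such games can approximate any smooth flow on a torus. No fixed choice of positive hyperparameters prevents this for all data.

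**Future work.** We leave open width-one BYOL, models with normalization layers, and the size of the non-convergent basins under standard initializations.

# Appendix

## A Proof of Theorem 1

We use the following standard result (Fenichel 1971, 1979; Hirsch, Pugh, and Shub 1977).

**Fact 1 (Persistence).** *Let $\mathcal M$ be $r$-normally attracting for a $C^r$ field $F$, where $1\le r<\infty$. There are a neighborhood $\mathcal N$ of $\mathcal M$ and constants $c_1,c_2>0$ such that every field $\tilde F$ sufficiently $C^r$-close to $F$ has an $r$-normally attracting $C^r$ manifold $\tilde{\mathcal M}$ with these properties.*

*(i) $\tilde{\mathcal M}\to\mathcal M$ in $C^r$ as $\tilde F\to F$.*

*(ii) $\tilde{\mathcal M}$ is the largest invariant subset of $\mathcal N$.*

*(iii) For each solution $x(t)$ starting in $\mathcal N$, some solution $\tilde x(t)$ in $\tilde{\mathcal M}$ satisfies $\operatorname{dist}(x(t),\tilde x(t))\le c_1e^{-c_2t}\operatorname{dist}(x(0),\tilde{\mathcal M})$ for all $t\ge0$.*

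*Suppose that $\mathcal M$ is a compact manifold of equilibria of a smooth field, and that at each of its points all but $\dim\mathcal M$ eigenvalues of $DF$ have negative real part. Then $\mathcal M$ is $r$-normally attracting for every $r$. In a smooth finite-parameter family of fields, $\tilde{\mathcal M}$ is then jointly $C^r$ in the point and the parameters.*

**Normalization.** Multiply $W$ and $T$ by $\sqrt{\alpha\eta/\eta_p}$, multiply time by $\eta$, and divide $C,\Sigma,\beta$ by $\eta$. Writing $\alpha$ again for $\eta_p/\eta$, Eq. (2) becomes
$$\dot P=\alpha(EW^\top-P),\qquad \dot W=P^\top E-W,\qquad \dot T=\beta(W-T).\tag{5}$$
We work with Eq. (5), and set $1/\beta=0$ for SimSiam.

**The simplified model.** Take $p_1,\dots,p_n$ as in Definition 2 and let $d=2n$. Put $p=\operatorname{diag}(p_i)$, $c=3p^{-1}$, $a=2p^{-2}$, and
$$C_0=c\otimes I_2,\qquad A_0=a\otimes I_2 .$$
Since $p_i<\frac23$, the matrix $\Sigma_0=A_0-C_0$ is positive definite.

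Let $u_i=(\cos\theta_i,\sin\theta_i)^\top$ and $v_i=\partial u_i/\partial\theta_i$. Let $U,V\in\mathbb R^{n\times2n}$ be block diagonal with blocks $u_i^\top$ and $v_i^\top$. Define the state $\Xi(\theta)$ by
$$P=p,\qquad W=T=pU,$$
padded with zeros if $N>n$. At this state $E=(pc-p^2a)U=U$, so it is an equilibrium.

Let $\mathcal M_0$ be the union of the $O(N)$-orbits of all $\Xi(\theta)$. It is parametrized by $\theta$ and an orthonormal $n$-frame in $\mathbb R^N$, up to simultaneous sign changes of $u_i$ and the $i$-th frame vector. Hence it is a compact submanifold with
$$\dim\mathcal M_0=n+\tbinom n2+n(N-n).$$

Near $\mathcal M_0$, define smooth $O(N)$-invariant *angles* $\Phi=(\Phi_1,\dots,\Phi_n)$ from $G=W^\top W$ by
$$\Phi_i=\arg\big(G_{2i-1,2i-1}-G_{2i,2i}+2\mathrm i\,G_{2i-1,2i}\big).$$
Then $\Phi(\Xi(\theta))=2\theta$, and $\Phi$ identifies $\mathcal M_0/O(N)$ with $\mathbb T^n$.

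Lemma 1 shows that the simplified model is stable in all directions transverse to $\mathcal M_0$.

**Lemma 1.** *At every point of $\mathcal M_0$, all but $\dim\mathcal M_0$ eigenvalues of the Jacobian of Eq. (5) have negative real part.*

Lemma 2 passes from the simplified model to the perturbed one.

**Lemma 2.** *Let $g$ be a zero-sum game field on $\mathbb T^n$, let $N\ge n$ and let $\delta'>0$. For a nonempty open set of covariance pairs, Eq. (5) has an $O(N)$-invariant normally attracting manifold $\mathcal M$ within distance $\delta'$ of $\mathcal M_0$, with these properties.*

*(a) On $\mathcal M$, the matrix $W$ has rank $n$ and $W^\top W$ is a $C^1$ function of the angles.*

*(b) On $\mathcal M$, the angles obey $\dot\phi=\kappa\tilde g(\phi)$, where $\kappa>0$ and $\|\tilde g-g\|_{C^1}<\delta'$.*

*(c) For every $\theta$, each solution starting sufficiently near $\Xi(\theta)$ approaches a solution in $\mathcal M$ whose initial angles are within $\delta'$ of $2\theta$.*

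Lemma 3 shows that these games are universal.

**Lemma 3.** *For every smooth field $f$ on $\mathbb T^m$ and every $\delta>0$, some zero-sum game field on some $\mathbb T^n$ has a normally attracting invariant graph $\Gamma$ over the first $m$ coordinates, on which the induced field is within $\delta$ of $f$ in $C^1$.*

The three lemmas are proved in Appendix D.

**Proof of Theorem 1.** Take $g$ and $\Gamma$ from Lemma 3 with accuracy $\delta/2$, and apply Lemma 2 with a small $\delta'$. By Fact 1, $\tilde g$ has a normally attracting graph $\tilde\Gamma$ that tends to $\Gamma$ in $C^1$ as $\delta'\to0$. Let $\tilde f$ consist of the first $m$ components of $\tilde g$ on $\tilde\Gamma$. Then $\|\tilde f-f\|_{C^1}<\delta$ for small $\delta'$.

For $\phi\in\mathbb T^m$, let $G(\phi)$ be the Gram matrix that Lemma 2(a) assigns to the point of $\tilde\Gamma$ above $\phi$. The smooth functions $\Phi_1,\dots,\Phi_m$ recover $\phi$ from $G(\phi)$, so $G$ is an embedding.

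On $\mathcal M_0$ we have $\Pi=U^\top U$. Hence $\|\Pi e_{2i-1}\|_2^2=\cos^2\theta_i$ and $\|\Pi e_{2i}\|_2^2=\sin^2\theta_i$ there. Since $\Pi$ is continuous on matrices of rank $n$, property (b) holds for small $\delta'$.

Given $\phi^0$, choose $\theta$ so that $2\theta$ is the point of $\Gamma$ above $\phi^0$. The state $\Xi(\theta)$ has $T=W$, so it is an admissible initialization. By Lemma 2(c), solutions from nearby initializations approach solutions in $\mathcal M$ with initial angles within $\delta'$ of $2\theta$. By Fact 1(iii), these angles approach a solution on $\tilde\Gamma$. Its starting point tends to $2\theta$ as $\delta'\to0$, uniformly in $\phi^0$. This proves (a). ∎

**Proof of Corollary 1.** Embed the unit tangent bundle of a closed hyperbolic surface in $\mathbb T^7$. Extend the geodesic field to a tubular neighborhood by a metric connection on the normal bundle, add a strong linear contraction of the fibers, and cut off. This gives a smooth field $f$ with a normally attracting manifold that carries the geodesic flow.

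For small $\delta$, Fact 1 gives $\tilde f$ a nearby attracting manifold with a $C^1$-close induced field. Such a field is Anosov and orbit equivalent to the geodesic field (Anosov 1967). It therefore has positive entropy and infinitely many periodic orbits. Apply Theorem 1 with $\phi^0$ on the embedded manifold. ∎

## B Proofs of Theorems 2 and 3

**Proof of Theorem 2(a).** Eq. (4) is the zero-sum game field with
$$p_1=\tfrac14,\quad p_2=\tfrac1{16},\quad B_{12}=\operatorname{diag}(0,\tfrac14),\quad b_1=(-\tfrac{1+\mu}4,0)^\top,\quad b_2=(\tfrac1{16},0)^\top.$$
Its Jacobian at the origin has trace $\mu$ and determinant $3-\mu$. A complex pair of eigenvalues thus crosses the imaginary axis transversally at $\mu=0$.

At $\mu=0$, set $\phi_1=X$ and $\phi_2=-X-\sqrt3Y$. The linear part becomes $\dot X=-\sqrt3Y$, $\dot Y=\sqrt3X$. The field is odd, so it has no quadratic terms. The cubic Hopf coefficient is then $\frac1{16}$ times the Laplacian of the divergence at the origin (Guckenheimer and Holmes 1983, Eq. (3.4.11)). The divergence is
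$$3\sin\phi_1\sin\phi_2+\cos\phi_1-\cos\phi_2=-3X^2-2\sqrt3XY+\tfrac32Y^2+\text{higher-order terms}.$$
The coefficient is therefore $-\frac3{16}<0$.

By the Hopf bifurcation theorem, Eq. (4) has a hyperbolic attracting periodic orbit for small $\mu>0$. It persists under $C^1$-small perturbations. Apply Lemma 2 with $2\theta$ on this orbit, as in the proof of Theorem 1. The limiting Gram matrix is nonconstant because it determines the angles. ∎

**Proof of Theorem 2(b).** Here $\alpha=1$ in Eq. (5). Write $W=w^\top$ and $M(P)=PC-P^2A-I$ for the scalar $P$. Then
$$\dot w=M(P)w,\qquad \tfrac{d}{dt}(P^2-\|w\|_2^2)=-2(P^2-\|w\|_2^2).$$
Suppose $ww^\top$ approaches a continuous periodic function $G(t)$. The solution is then bounded. A limit of its time shifts by multiples of the period is a solution with $ww^\top=G(t)$ and $P^2=\|w\|_2^2$. If this solution has $P=0$ at some time, it is identically zero.

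Otherwise, put $\psi=w^\top M(P)w=w^\top\dot w=P\dot P$. Since $M(P)$ is symmetric,
$$\dot\psi=2\|\dot w\|_2^2+k(t)\psi,\qquad k(t)=w^\top M'(P)w/P .$$
So $\psi e^{-\int k}$ is nondecreasing. But $\psi$ vanishes at each maximum of the periodic function $\|w\|_2^2$. Hence $\psi\equiv0$, so $\dot w\equiv0$ and $G$ is constant. ∎

**Proof of Theorem 3.** Use the construction of Theorem 1 with $m=1$, $f\equiv1$, $N=n$ and accuracy $\delta/4$. Let $\mathcal A$ be the compact set of points of $\mathcal M$ whose angles lie on $\tilde\Gamma$. By Fact 1(iii), applied to $\mathcal M$ and to $\tilde\Gamma$, the set $\mathcal A$ is asymptotically stable. Its basin contains the closure of a ball $\mathcal B$ of initializations.

Choose $\varrho>0$ so that the closed $\varrho$-neighborhood of $\mathcal A$ lies in the basin, and so that $\operatorname{rank}W=n$ and $\dot\Phi_1\ge\kappa/2$ on it. Let $\mathcal K$ be the union of this neighborhood and $\overline{\mathcal B}$. Attraction is uniform on the compact set $\mathcal K$. Hence there is $\tau$ such that every solution of the linear model starting in $\mathcal K$ has two properties:

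- It is within $\varrho/2$ of $\mathcal A$ for all $t\ge\tau$.
- Before time $\tau$, and while within $\varrho/2$ of $\mathcal A$, it visits both $\{\|\Pi e_1\|_2^2<\delta/2\}$ and $\{\|\Pi e_1\|_2^2>1-\delta/2\}$.

The field of Eq. (1) tends to the linear population field, uniformly on compact sets, as $\lambda\to0$ and the empirical frequencies of the $2^d$ possible datapoints tend to $2^{-d}$. This follows from Taylor's theorem and the finiteness of Gaussian moments. By Hoeffding's inequality, the frequencies reach any fixed accuracy with probability $1-e^{-\Omega(M)}$.

By the discrete Grönwall inequality, for small $\lambda_0$, $h_0$ and frequency error, Euler iterates from any point of $\mathcal K$ track the linear solution up to time $\tau+1$ as closely as we wish. They therefore make both visits with $\delta$ in place of $\delta/2$, and they lie in $\mathcal K$ at the first step after time $\tau$. Since $\sum_kh_k=\infty$, the argument repeats forever. ∎

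## C Detailed Formulas

This section constructs an approximate equilibrium of the perturbed model and computes its residual. Define
$$r_{ij}=p_i/p_j,\qquad \rho_{ij}=(2r_{ij}-1)(r_{ij}-1),\qquad \Delta_{ij}=2p_i^2-3p_ip_j+2p_j^2 .$$
We have $\Delta_{ij}>0$ and $\rho_{ii}=0$. For $i\ne j$ we have $\rho_{ij}>0$, because $r_{ij}\notin(\frac14,4)$.

**The perturbation.** Keep $C=C_0$ and set
$$A=A_0-\epsilon H-\epsilon^2D.\tag{6}$$
Here $H$ is symmetric with $2\times2$ blocks $H_{ij}$ and $H_{ii}=0$, and $D$ is symmetric and block diagonal with blocks $D_i$. Let $F_\epsilon$ be the resulting field of Eq. (5). Put
$$h_{ij}=u_i^\top H_{ij}u_j=h_{ji},\qquad h'_{ij}=\partial h_{ij}/\partial\theta_i=v_i^\top H_{ij}u_j .$$

**The approximate equilibrium.** Let $s,y\in\mathbb R^{n\times n}$ have zero diagonals and off-diagonal entries
$$s_{ij}=\frac{p_i^3p_j^2h_{ij}}{\Delta_{ij}},\qquad y_{ij}=\frac{p_i^3\,u_i^\top H_{ij}v_j}{\rho_{ij}}.$$
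With $S=p+\epsilon s$, define $\Xi_\epsilon(\theta)$ by
$$P=S^\top,\qquad W=T=SU+\epsilon yV,$$
padded with zeros. At this state $\dot T=0$, and the padded entries do not move.

We have $EV^\top=O(\epsilon)$ and
$$EU^\top=I+\epsilon\big(sc-(s^\top p+ps)a+p^2h\big)+O(\epsilon^2).$$
The $(i,j)$ entry of the bracket is $-\Delta_{ij}s_{ij}/(p_ip_j^2)+p_i^2h_{ij}=0$. Therefore both
$$\dot P=\alpha\big((EU^\top-I)S^\top+\epsilon EV^\top y^\top\big)\quad\text{and}\quad \dot WU^\top=S(EU^\top-I)$$
are $O(\epsilon^2)$. The remaining component is exactly
$$\dot WV^\top=\epsilon(Syc-SS^\top ya-y)+SS^\top(SU+\epsilon yV)(\epsilon H+\epsilon^2D)V^\top.\tag{7}$$
Its coefficient of $\epsilon$ has entries $-\rho_{ij}y_{ij}+p_i^3u_i^\top H_{ij}v_j=0$. Thus, for some $R=R(\theta)$,
$$F_\epsilon(\Xi_\epsilon(\theta))=\epsilon^2R+O(\epsilon^3).\tag{8}$$

**The residual.** Let $R_i$ be the coefficient of $\epsilon^2$ in the $(i,i)$ entry of Eq. (7). Since $p_js_{ij}=p_is_{ji}$, the first-order terms of $SS^\top$ and $SS^\top S$ have entries $2p_js_{ij}$ and $(p_i^2+2p_j^2)s_{ij}$. Hence
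$$R_i=p_i^3u_i^\top D_iv_i+\sum_{j\ne i}\Big[\Big(\frac3{p_i}-\frac{4p_j}{p_i^2}\Big)s_{ij}y_{ji}+(p_i^2+2p_j^2)s_{ij}h'_{ij}+p_i^2y_{ij}\,v_i^\top H_{ij}v_j\Big].$$
In the first term, $y_{ji}=p_j^3h'_{ij}/\rho_{ji}$. By $v_jv_j^\top=I-u_ju_j^\top$, the third term equals
$$\frac{p_i^5}{\rho_{ij}}\big(u_i^\top H_{ij}H_{ij}^\top v_i-h_{ij}h'_{ij}\big).$$
With $r=r_{ij}$, the total coefficient of $h_{ij}h'_{ij}$ is therefore
$$\chi_{ij}=\frac{p_j^5r^4}{r-1}\left[\frac{r^3-3r^2+4r-3}{(2r^2-3r+2)(r-2)}-\frac r{2r-1}\right].$$
Over the common denominator, the numerator of the bracket is $3(r-1)^2$. So
$$\chi_{ij}=\frac{3p_i^4p_j^4\,(p_i-p_j)}{\Delta_{ij}\,(2p_i^2-5p_ip_j+2p_j^2)}=-\chi_{ji}\ne0 .$$
In the variables $\phi_i=2\theta_i$, we obtain
$$R_i=\frac{\partial}{\partial\phi_i}\Big(u_i^\top\tilde D_iu_i+\sum_{j\ne i}\chi_{ij}h_{ij}^2\Big),\qquad \tilde D_i=p_i^3D_i+\sum_{j\ne i}\frac{p_i^5}{\rho_{ij}}H_{ij}H_{ij}^\top.\tag{9}$$

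## D Auxiliary Lemmas

### Proof of Lemma 1

By symmetry it suffices to linearize at $\Xi(\theta)$. The tangent space of $\mathcal M_0$ lies in the kernel of the Jacobian. We show that at most $\dim\mathcal M_0$ eigenvalues, counted with multiplicity, have nonnegative real part.

Write the variations of the first $n$ rows of $W$ and $T$ as $sU+yV$ and $\bar sU+\bar yV$. Let $q$ be the variation of the leading $n\times n$ block of $P$. For SimSiam, each barred variable equals the unbarred one and its own equation is dropped. The linearization splits into three independent parts.

**The variables $y,\bar y$.** Entry by entry,
$$\dot y_{ij}=3r_{ij}\bar y_{ij}-(2r_{ij}^2+1)y_{ij},\qquad \dot{\bar y}_{ij}=\beta(y_{ij}-\bar y_{ij}).\tag{10}$$
This system has negative trace and determinant $\beta\rho_{ij}$. For SimSiam it is $\dot y_{ij}=-\rho_{ij}y_{ij}$. We get $n$ zero eigenvalues, from $i=j$, and all others are stable.

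**The variables $q,s,\bar s$.** With $e=\bar sc-qpa-psa$,
$$\dot q=\alpha(ep+s^\top-q),\qquad \dot s=pe+q^\top-s,\qquad \dot{\bar s}=\beta(s-\bar s).$$
Put
$$K=p^{-1}(q^\top-s),\qquad X=e+K,\qquad J=K+K^\top,\qquad \bar X=\beta p^{-1}(s-\bar s),$$
with $\bar X=X$ for SimSiam. Then $\dot s=pX$, $\dot{\bar s}=p\bar X$ and $\dot q=\alpha(X-J)p$. Differentiating gives the closed system
$$\begin{aligned}\dot X&=p\bar Xc-p^2Xa-X-\alpha(2X-X^\top)+\alpha J,\\ \dot J&=(\alpha-1)(X+X^\top)-2\alpha J,\qquad \dot{\bar X}=\beta(X-\bar X).\end{aligned}\tag{11}$$

Suppose Eq. (11) has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Let $X_\pm=(X\pm X^\top)/2$. Let $\vartheta=\beta/(\beta+\lambda)$, or $\vartheta=1$ for SimSiam. An eigenvector has $\bar X=\vartheta X$ and $J=\frac{2(\alpha-1)}{\lambda+2\alpha}X_+$, so
$$\big(\lambda+2r_{ij}^2+1-3r_{ij}\vartheta\big)X_{ij}+\alpha\frac{\lambda+2}{\lambda+2\alpha}(X_+)_{ij}+3\alpha(X_-)_{ij}=0 .$$
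The first coefficient has real part at least $\rho_{ij}\ge0$, because $|\vartheta|\le1$. The other two have positive real part. Multiply by the complex conjugate of $X_{ij}$, sum over $i,j$, and take real parts. Since $X_+$ and $X_-$ are orthogonal, we get $X=0$. Then $J=\bar X=0$ as well, a contradiction. So Eq. (11) is stable.

All other eigenvalues of this part belong to the invariant subspace $\{X=J=\bar X=0\}$. On it, $\bar s=s$ and $K$ is skew-symmetric. If also $K=0$, then $q=s^\top$ and $e=0$, that is,
$$3sp=2(s^\top p+ps).$$
This makes $sp$ symmetric, and the $(i,j)$ entry then reduces to $\Delta_{ij}s_{ij}=0$. So $K$ determines the vector, and the subspace has dimension at most $\binom n2$.

**The unused neurons.** Fix $k>n$. Let $w,\bar w\in\mathbb R^d$ be the variations of row $k$ of $W$ and $T$. Let $q',q''\in\mathbb R^n$ be the variations of the first $n$ entries of column $k$ and of row $k$ of $P$. Then
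$$\dot q'=\alpha(Uw-q'),\quad \dot w=U^\top q'-w,\quad \dot{\bar w}=\beta(w-\bar w),\quad \dot q''=3\alpha(U\bar w-q'').$$
This system has $n$ zero eigenvalues, and the others lie in $\{-1-\alpha,-1,-\beta,-3\alpha\}$. Variations of $P_{kl}$ with $k,l>n$ decay at rate $\alpha$.

The three counts add up to at most $n+\binom n2+n(N-n)=\dim\mathcal M_0$. ∎

### Proof of Lemma 2

**The perturbed manifold.** Apply Lemma 1 and Fact 1 with $r=5$. For $(C,\Sigma)$ near $(C_0,\Sigma_0)$ we obtain a manifold $\mathcal M$, jointly $C^5$ in the parameters. It is $O(N)$-invariant by Fact 1(ii). Since $O(N)$ acts by isometries, the nearest-point projection $\mathcal M\to\mathcal M_0$ is an equivariant diffeomorphism.

In particular, the point of $\mathcal M$ above $\Xi(\theta)$ is fixed by $\operatorname{diag}(I_n,-I_{N-n})$. The last $N-n$ rows of its encoder vanish, so $W$ has rank exactly $n$ on $\mathcal M$.

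The projection also identifies $\mathcal M/O(N)$ with $\mathbb T^n$. The map induced there by $\Phi$ is close to the identity in $C^5$, hence is a diffeomorphism. So the invariant quantities $W^\top W$ and $\dot\Phi$ on $\mathcal M$ are functions of the angles, jointly $C^4$ in the angles and the parameters. This proves (a). Part (c) follows from Fact 1(iii) when the parameters are close enough to $(C_0,\Sigma_0)$.

**The motion of the angles.** Now use the covariances of Eq. (6). Call the manifold $\mathcal M_\epsilon$ and the field of its angles $g_\epsilon$. Fix $\theta$ and let $\mathcal L=DF_0(\Xi(\theta))$. By Lemma 1, $\ker\mathcal L$ is the tangent space of $\mathcal M_0$ and is complementary to $\operatorname{range}\mathcal L$. Let $\pi$ be the projection on the kernel along the range.

By the Inverse Function Theorem, $\mathcal M_\epsilon$ meets $\Xi_\epsilon(\theta)+\operatorname{range}\mathcal L$ at a unique nearby point $x_\epsilon=\Xi_\epsilon(\theta)+\nu_\epsilon$, and $\nu_\epsilon=O(\epsilon)$. Eq. (8) gives
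$$F_\epsilon(x_\epsilon)=\epsilon^2R+\mathcal L\nu_\epsilon+O(|\epsilon|^3+|\epsilon|\,\|\nu_\epsilon\|).$$
This vector is tangent to $\mathcal M_\epsilon$, whose tangent space at $x_\epsilon$ is $O(\epsilon)$-close to $\ker\mathcal L$. Therefore
$$\|(I-\pi)F_\epsilon(x_\epsilon)\|=O(\epsilon)\,\|F_\epsilon(x_\epsilon)\| .$$
The two displays give $\mathcal L\nu_\epsilon=O(\epsilon^2)$. Since $\mathcal L$ is invertible on its range, $\nu_\epsilon=O(\epsilon^2)$. Using both displays again,
$$F_\epsilon(x_\epsilon)=\epsilon^2\pi R+O(\epsilon^3).$$

To evaluate $\pi R$, use the functional $\Theta_i=y_{ii}+3\bar y_{ii}/\beta$ in the coordinates of Lemma 1. By Eq. (10), $\Theta_i\mathcal L=0$, so $\Theta_i\pi=\Theta_i$. It vanishes on the tangent space of the $O(N)$-orbit and on $\partial\Xi/\partial\theta_j$ for $j\ne i$. On $\partial\Xi/\partial\theta_i$ it equals $p_i(1+3/\beta)$. Hence
$$D\Phi_i=\frac{2\,\Theta_i}{p_i(1+3/\beta)}\qquad\text{on }\ker\mathcal L .$$
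Also $\Theta_i(R)=R_i$ and $\Phi(x_\epsilon)=2\theta+O(\epsilon)$. Since $\theta$ was arbitrary, the Taylor coefficients of $g_\epsilon$ of orders zero and one in $\epsilon$ vanish identically, and we have identified the coefficient of order two. Joint $C^4$ regularity now gives
$$\kappa^{-1}g_\epsilon\to(R_i/p_i)_{i\le n}\quad\text{in }C^1(\mathbb T^n),\qquad \kappa=\frac{2\epsilon^2}{1+3/\beta}.\tag{12}$$

**Realizing a given game.** Fix $i<j$. For any complex numbers $\zeta$ and $\zeta'$, some real matrix $H_{ij}$ gives
$$h_{ij}=\operatorname{Re}\big(\zeta e^{\mathrm i(\theta_i-\theta_j)}+\zeta'e^{\mathrm i(\theta_i+\theta_j)}\big).$$
Then
$$h_{ij}^2=\tfrac12\operatorname{Re}\big(\zeta^2e^{\mathrm i(\phi_i-\phi_j)}+\zeta'^2e^{\mathrm i(\phi_i+\phi_j)}\big)+\text{an affine function of }(z_i,z_j).$$
Every complex number is a square, so the first term can be any real bilinear form in $z_i,z_j$. Choose it to be $z_i^\top B_{ij}z_j/\chi_{ij}$. Since $\chi_{ji}=-\chi_{ij}$, player $j$ then receives $-z_i^\top B_{ij}z_j=z_j^\top B_{ji}z_i$ in Eq. (9), as required.

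As $D_i$ varies, $u_i^\top\tilde D_iu_i$ ranges over all affine functions of $z_i$. Choose $D_i$ so that the total linear term in $z_i$ is $b_i^\top z_i$. The limit in Eq. (12) is then $g$.

Finally, fix a small $\epsilon>0$. Then $\Sigma$ is positive definite and (b) holds. The field of the angles depends continuously on $(C,\Sigma)$ in $C^1$, so (b) holds on an open set. ∎

### Proof of Lemma 3

We first prove a density lemma. Write $z=(z_1,\dots,z_m)\in\mathbb R^{2m}$ and $\psi(t)=\sqrt{1+t^2}$. The letter $\ell$ denotes a function $w^\top z+b$ on $\mathbb T^m$.

**Lemma 4.** *Each of the following sets is dense in $C^2(\mathbb T^m)$:*

*(a) the linear span of the functions $\psi'(\ell)$;*

*(b) the finite sums $\mathrm{const}+\sum_k\Lambda_k\psi(\ell_k)$ with all $\Lambda_k>0$.*

*Proof.* Part (a) follows the argument of Leshno et al. (1993). Suppose a continuous functional $\Upsilon$ annihilates all $\psi'(w^\top z+b)$. Differentiating $k$ times in $w$ at $w=0$ gives $\psi^{(k+1)}(b)\,\Upsilon(z^{\mathbf k})=0$ for every monomial $z^{\mathbf k}$ of degree $k$. Since $\psi$ is not a polynomial, $\Upsilon$ annihilates all trigonometric polynomials, so $\Upsilon=0$. The Hahn–Banach theorem gives (a). The same argument applies with $\psi$ in place of $\psi'$.

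If the convex cone in (b) were not dense, some continuous $\Upsilon\ne0$ would be nonnegative on it, and hence zero on constants. The average of $\psi((Qw)^\top z+b)$ over $Q\in O(2m)$ is constant on $\mathbb T^m$, because $\|z\|_2^2=m$. So the continuous nonnegative function $Q\mapsto\Upsilon(\psi((Qw)^\top z+b))$ has mean zero and vanishes. Then $\Upsilon$ annihilates every $\psi(\ell)$, which forces $\Upsilon=0$, a contradiction. ∎

We now build the game. Give players $i\le m$ the weights $p_i=4^{-i}$, with $b_i=0$ and no interactions among themselves. Each auxiliary player $k>m$ has a payoff
$$\Lambda_k(\cos\phi_k+\ell_k\sin\phi_k)+\sum_{l>m}\gamma_{kl}\sin\phi_k\sin\phi_l,$$
where $\Lambda_k>0$ and $\gamma$ is skew-symmetric. The zero-sum condition determines the payoffs of the first $m$ players. The equations are
$$p_i\dot\phi_i=-\sum_{k>m}\Lambda_k\sin\phi_k\,\frac{\partial\ell_k}{\partial\phi_i}\qquad(i\le m),\tag{13}$$
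$$p_k\dot\phi_k=\cos\phi_k\Big(\Lambda_k\ell_k+\sum_{l>m}\gamma_{kl}\sin\phi_l\Big)-\Lambda_k\sin\phi_k\qquad(k>m).\tag{14}$$
For $|\phi_k|<\pi/2$ and $y_k=\sin\phi_k$, the right sides of Eq. (14) vanish exactly when
$$y_k=\psi'\Big(\ell_k+\Lambda_k^{-1}\sum_l\gamma_{kl}y_l\Big).\tag{15}$$
The right sides of Eq. (13) are then the components of the one-form $-\sum_k\Lambda_ky_k\,d\ell_k$. We make this form $C^1$-close to
$$\omega=\sum_{i\le m}p_if_i\,d\phi_i .$$

**Step 1: approximating the target.** Since $d\phi_i=\cos\phi_i\,d\sin\phi_i-\sin\phi_i\,d\cos\phi_i$, the form $\omega$ is a finite sum of terms $F_1\,dF_2$ with smooth functions $F_1,F_2$. By Lemma 4(a), it is approximated arbitrarily well in $C^1$ by a finite sum
$$\omega'=\sum_{k,l}M_{kl}\,\zeta_l\,d\zeta_k,\qquad \zeta_k=\psi'(\ell_k).$$
Put $\gamma=(M^\top-M)/2$ and $V_0=\frac12\sum_{k,l}M_{kl}\zeta_k\zeta_l$. Then
$$\omega'=dV_0-\sum_{k,l}\gamma_{kl}\,\zeta_l\,d\zeta_k .$$

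**Step 2: producing $\omega'$ up to a gradient.** Introduce a first group of auxiliary players with these $\ell_k$ and $\gamma$, and a common large $\Lambda_k=\Lambda$. Since $|\psi''|\le1$, Eq. (15) is a contraction for large $\Lambda$. By the Inverse Function Theorem, its solution is smooth in $(\phi_1,\dots,\phi_m,1/\Lambda)$, including at $1/\Lambda=0$. Thus, in $C^1(\mathbb T^m)$,
$$\Lambda y_k=\Lambda\psi'(\ell_k)+\psi''(\ell_k)\sum_l\gamma_{kl}\zeta_l+O(1/\Lambda).$$
It follows that
$$-\sum_k\Lambda y_k\,d\ell_k=\omega'-dV_1+O(1/\Lambda),\qquad V_1=V_0+\Lambda\sum_k\psi(\ell_k).$$
Fix $\Lambda$ so that the error is as small as required.

**Step 3: cancelling the gradient.** Add a second group of auxiliary players whose entries of $\gamma$ are all zero. They do not affect Eq. (15) for the first group, and they satisfy $y_k=\psi'(\ell_k)$. Their contribution to the one-form is exactly $-d\sum_k\Lambda_k\psi(\ell_k)$. By Lemma 4(b) applied to $-V_1$, we can make this arbitrarily $C^1$-close to $dV_1$. The total form is then as close to $\omega$ as we wish.

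**Step 4: stability.** Set $p_k=\nu4^{-k}$ for $k>m$, with $0<\nu\le1$. These weights satisfy Definition 2. In the time $t/\nu$, Eqs. (13) and (14) form a smooth family in $\nu$. At $\nu=0$, the graph $\phi_k=\arcsin y_k$ over $\mathbb T^m$ is a compact manifold of equilibria.

On this graph, the Jacobian of the right sides of Eq. (14) in the auxiliary angles has entries
$$-\frac{\Lambda_k}{\cos\phi_k}\,\delta_{kl}+\gamma_{kl}\cos\phi_k\cos\phi_l .$$
Its symmetric part is negative definite. Its product with the positive matrix $\operatorname{diag}(4^k)$ therefore has only eigenvalues with negative real part.

By Fact 1, for small $\nu>0$ the game field has a normally attracting graph $\Gamma$ that is $C^1$-close to this one. Eq. (13) does not contain $\nu$. So, in the original time, the field induced on $\Gamma$ is within $\delta$ of $f$ in $C^1$, provided the errors in Steps 1–3 and then $\nu$ are small enough. ∎
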